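\documentclass[11pt,fleqn]{amsart}
\usepackage{a4wide,lmodern,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\let\geq\geqslant
\let\leq\leqslant
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Item}[1]{\item[\mbox{\rm (#1)}]}
\newcommand{\rd}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\rr}[2]{\langle #1\rangle_{#2}}
\newcommand{\run}{\varphi}

\begin{document}

\title[A Power Saving for Parametric Spanning Trees]{A Power Saving for Parametric Minimum Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If the edge weights of a graph with $n$ vertices and $m$ edges are linear functions of a parameter, then the minimum weight of a spanning tree is a piecewise linear function of this parameter. Dey proved in 1998 that it has $O(mn^{1/3})$ breakpoints. His bound holds for all matroids of rank $n$, and for them it is tight. We show that it is not tight for graphs: there is an absolute constant $\epsilon>0$ such that connected simple graphs have only $O(mn^{1/3-\epsilon})$ breakpoints. In a graph, most edges become persistent once the parameter axis is split into a small power of $m$ intervals. We prove that this cannot happen in any instance that comes close to Dey's bound. The proof uses compactness and gives no explicit value of $\epsilon$.
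\end{abstract}

\maketitle

\section{Introduction}

In the \emph{parametric minimum spanning tree problem}, every edge $e$ of a graph $G$ has a weight $x_t(e)=\sigma_et+b_e$ that depends linearly on the \emph{time} $t\in\RR$. The minimum weight $\tau_G(x_t)$ of a spanning tree (a spanning forest, if $G$ is disconnected) is a concave piecewise linear function of $t$. Its \emph{breakpoints} are the times at which the optimal tree has to change.

The case of one moving weight is completely understood. Jukna and Seiwert~\cite{JS} derive from their tropical Kirchhoff's formula that the only breakpoint occurs when the weight of the edge reaches its min-max weight. When all weights move, Gusfield~\cite{Gus} bounded the number of breakpoints by $O(mn^{1/2})$, and Dey~\cite{Dey} by $O(mn^{1/3})$, for graphs with $n$ vertices and $m$ edges. Dey's proof works in every matroid of rank $n$ on $m$ elements, and Eppstein~\cite{Epp98} showed that in this generality the bound is tight. This leaves three questions.
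\begin{enumerate}
\item Is Dey's bound tight for graphs?
\item For how long do the edges of a graph stay in, or stay out of, the optimal tree?
\item What is forced on an instance that nearly attains Dey's bound?
\end{enumerate}
We answer the first question in the negative, by giving answers to the other two that are incompatible with each other. The three statements are Theorems~\ref{thm:main}--\ref{thm:rigid} below.

\section{Results}

\paragraph{Breakpoints}
Graphs may have parallel edges unless they are called simple.

\begin{thm}[Power saving]\label{thm:main}
There is an absolute constant $\epsilon>0$ such that, for all linear edge weights, the number of breakpoints of $\tau_G(x_t)$ is
\begin{enumerate}
\Item{a} $O(m^{4/3-\epsilon})$ for every graph $G$ with $m$ edges;
\Item{b} $O(mn^{1/3-\epsilon})$ for every connected graph $G$ with $n$ vertices and $m\leq n^2$ edges.
\end{enumerate}
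\end{thm}

Together with Eppstein's construction, this separates graphic from general matroids by a polynomial factor.

The \emph{min-max weight} $x[e]$ of an edge $e$ is the smallest possible weight of a heaviest edge on a path in $G\setminus e$ between the endpoints of $e$. By \cite[Theorem~1]{JS}, $x[e]=\tau_{G\setminus e}(x)-\tau_{G/e}(x)$. Also, the linear pieces of $\tau_G(x_t)$ correspond to the vertices of the lower convex hull of the points $\sum_{e\in T}(\sigma_e,b_e)$, where $T$ ranges over the spanning trees. So Theorem~\ref{thm:main}(b) has two immediate consequences.

\begin{cor}
Let $G$ be a connected simple graph with $n$ vertices and $m$ edges. Every planar projection of its spanning tree polytope has $O(mn^{1/3-\epsilon})$ vertices. If $G$ has no bridges, then $t\mapsto x_t[e]$ has $O(mn^{1/3-\epsilon})$ breakpoints for every edge $e$.
\end{cor}

\begin{rem}
To our knowledge, Theorem~\ref{thm:main} is the first improvement of the exponent in Dey's bound for graphs. The true exponent remains open; Eppstein~\cite{Epp21} gives the lower bound $\Omega(m\log n)$. For \emph{uniform} matroids, counting breakpoints is the planar $k$-set problem. A power saving for halving lines was recently announced by OpenAI~\cite{OAI}, and an almost linear bound by Gu (see~\cite{HL}). These statements do not cover graphic matroids, and we do not use them.
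\end{rem}

\paragraph{Persistency}
We identify an edge $e$ with the line $y=x_t(e)$ in the $(t,y)$-plane. A set of nonvertical lines is \emph{generic} if every two of them cross, and different pairs cross at different times. Removing finitely many points splits the time axis into open intervals, which we call \emph{windows}. An edge is \emph{persistent} in a window if it belongs to the optimal tree throughout the window, or at no time in it.

\begin{thm}[Persistency]\label{thm:persist}
For every $w>0$ there is an $\eta>0$ such that the following holds for all large $m$. If a connected graph of maximum degree at most three has $m$ edges with generic linear weights, then the time axis can be split into at most $m^w$ windows, in each of which all but at most $m^{1-\eta}$ edges are persistent.
\end{thm}

\paragraph{Rigidity}
A \emph{chain} is the graph of a concave piecewise linear function on $\RR$. A \emph{chain system} consists of a generic set of lines and of chains running along these lines, no two of which share a segment. Its \emph{vertices} are the points where a chain turns, and each vertex \emph{involves} two lines. Dey's theorem is really a bound on the number of vertices of a chain system.

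\begin{thm}[Rigidity]\label{thm:rigid}
For every $\eta>0$ there is an $\epsilon>0$ such that the following holds for all large $m$. Consider a chain system with $m$ lines and at most $m$ chains. Suppose that the time axis can be split into at most $m^{1/300}$ windows so that the vertices in each window involve at most $m^{1-\eta}$ lines. Then the system has at most $m^{4/3-\epsilon}$ vertices.
\end{thm}

The point is that $\eta$ may be arbitrarily small. Applying Dey's bound in each window separately would then give more than $m^{4/3}$.

\paragraph{Organization}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} proves the main lemma: in a nearly extremal chain system, the vertices on a typical line are spread over an interval of time as evenly as in a lattice. Sections~\ref{sec:p1}--\ref{sec:p3} contain the proofs of the three theorems. The first of these proofs uses the other two theorems.

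\section{Preliminaries}\label{sec:prelim}

\paragraph{Swaps and chains}
A small perturbation of a finite point set does not decrease the number of vertices of its lower convex hull. So we may assume that the weights are generic. By Kruskal's rule, the optimal forest can then change only when two lines $e,f$ cross at a point $z$. It does change if and only if
\begin{equation}\label{eq:swap}
\mbox{$e$ and $f$ join the same two distinct components of the graph of lines strictly below $z$.}
\end{equation}
Such a point $z$ is a \emph{swap}, and the line of larger slope leaves the forest there. Following the edges of the optimal forest through the swaps, we obtain a chain system with one chain per forest edge, whose vertices are the swaps~\cite{Epp98,Dey}.

\paragraph{Tangents}
Fix a chain system with $m$ lines and at most $n\leq m$ chains. No other chain passes through a vertex of a chain, because it would have to make a convex turn. Thus two chains meet only by crossing transversally at a crossing of two lines. A line crosses a chain at most twice, so there are at most $2mn$ meeting points.

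A \emph{tangent} of a chain is a line that touches it from above. For every common tangent of two chains, choose one point of contact with each. The closed interval between the times of these two points is the \emph{contact interval}. The following observation is the core of Dey's proof.

\begin{prop}\label{prop:tangent}
The contact intervals of two chains have positive lengths and disjoint interiors, and the chains meet in each of them. Hence the number of common tangents, summed over all pairs of chains, is $O(mn)$.
\end{prop}

\begin{proof}
Each chain is weakly above the other at its own point of contact, so the chains meet in between. The two points differ, because no common tangent passes through a transversal crossing. Of two common tangents, the one of larger slope has its contacts weakly before their crossing, and the other weakly after it.
\end{proof}

The \emph{dual} of the line $y=\sigma t+b$ is the point $(\sigma,b)$. The dual of a vertex is the segment joining the duals of its two lines; it consists of the tangents at this vertex. So a crossing of two dual segments gives a common tangent of two distinct chains.

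\paragraph{Parts and runs}
A partition of the lines \emph{cuts} a vertex if its two lines lie in different parts. A \emph{run} of a part $Q$ is a maximal sequence of two or more consecutive lines of a chain that all lie in $Q$. We also view a run as the portion of the chain from its first to its last vertex. There are at most $n$ more runs than cut vertices.

\begin{prop}\label{prop:runs}
Let $Q$ be a part.
\begin{enumerate}
\Item{a} Every line in the plane meets at most $2|Q|$ runs of $Q$.
\Item{b} If two runs of $Q$, or two subpaths of such runs, meet in $\mu$ points, then their dual segments have at most $8+2\mu$ crossings. The runs of $Q$ have at most $|Q|^2$ meeting points in total.
\Item{c} The values of the consecutive lines of a run at any fixed time first decrease and then increase.
\end{enumerate}
\end{prop}

\begin{proof}
(a) A run meeting a line contains a point where this line crosses a different line of $Q$, and each point lies on at most two chains.

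(b) At most eight contact intervals contain the time of one of the four endpoints of the two paths. Each of the others lies within the time span of both paths, and so contains one of their meeting points. Every meeting point is a crossing of two lines of $Q$.

(c) At a vertex of time $t'$, the value at time $t$ changes by a negative multiple of $t-t'$.
\end{proof}

\begin{prop}\label{prop:part}
For $1\leq r\leq\sqrt n$, there is a partition of the lines into parts of size at most $\lceil n/r^2\rceil$ that cuts $O(mr)$ vertices.
\end{prop}

\begin{proof}
The \emph{level} of an arbitrary nonvertical line is the number of chains lying weakly below it. The lines weakly above a given chain form a closed convex set in the dual plane, bounded by the tangents of the chain and by two vertical rays. For a vertex $z$, let $d(z)$ be the number of other chains for which this boundary meets the dual segment of $z$. The level varies by at most $d(z)$ along this segment. A vertical line meets at most two dual segments of each chain, so Proposition~\ref{prop:tangent} gives $\sum_zd(z)=O(mn)$.

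Put $k=\lceil n/r\rceil$, and group the lines into bands of $k$ consecutive levels, with a random offset. A vertex $z$ is cut with probability at most $d(z)/k$, so some offset cuts $O(mr)$ vertices. Also, only $O(mr)$ vertices have $d(z)>k$, and we disregard them.

Split each band, in the order of slopes, into parts of size $\lceil n/r^2\rceil$ and one remainder. This requires at most $mr^2/n$ dividing slopes, which we choose different from the slopes of all common tangents. The vertices cut by one dividing slope lie on different chains. Their tangents of this slope have distinct levels, all within $k$ of the band. So each dividing slope cuts at most $3k$ vertices, which gives $O(mr)$ in total.
\end{proof}

\paragraph{Crossings, cuttings and sumsets}
We use the crossing lemma~\cite{ACNS} in an unbalanced form.

\begin{prop}\label{prop:cross}
Suppose that a simple graph drawn with straight segments has $N$ edges, each leading from a set of $M$ points to a set of $M'$ points, not necessarily disjoint. If $N\geq12\max\{M,M'\}$, then at least $N^3/(288MM')$ pairs of edges cross.
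\end{prop}

\begin{proof}
Sample the two sets independently, with probabilities $p=12M'/N$ and $p'=12M/N$. By Euler's formula, the number $X$ of crossing pairs satisfies $(pp')^2X\geq pp'N-3(pM+p'M')=pp'N/2$.
\end{proof}

Propositions~\ref{prop:tangent} and~\ref{prop:cross} give Dey's bound $O(mn^{1/3})$ on the number of vertices.

\begin{prop}\label{prop:cutting}
Let $r\geq2$.
\begin{enumerate}
\Item{a} \textup{(\cite{CF,Mat})} For a finite set of weighted lines, the plane can be subdivided into $O(r^2)$ possibly unbounded triangles, the interior of each being met by at most a $1/r$ fraction of the weight.
\Item{b} \textup{(\cite{HW,BEPY})} Among $m\geq r$ generic lines there are $r$ whose vertical decomposition has every trapezoid met by $O((m/r)\log r)$ of the lines. By the zone theorem for convex curves, a chain in general position crosses the boundaries of the trapezoids $O(r\log r)$ times.
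\end{enumerate}
\end{prop}

\begin{prop}[see \cite{TV,Ruz}]\label{prop:add}
Let $U,V,V_1,\ldots,V_k$ be finite nonempty sets of reals, and $\alpha\geq2$.
\begin{enumerate}
\Item{a} \textup{(Balog--Szemer\'edi--Gowers)} If $|U|,|V|\leq N$, and some $N^2/\alpha$ pairs in $U\times V$ have at most $\alpha N$ distinct sums, then there are subsets $U'\subseteq U$ and $V'\subseteq V$ of size at least $\alpha^{-O(1)}N$ with $|U'+V'|\leq\alpha^{O(1)}N$.
\Item{b} \textup{(Pl\"unnecke--Ruzsa)} If $|U+V_i|\leq\alpha|U|$ for all $i$, then $|V_1\pm\cdots\pm V_k|\leq\alpha^{O(k)}|U|$.
\end{enumerate}
\end{prop}

\paragraph{Dimension}
To keep track of exponents we use Hrushovski's coarse pseudofinite dimension~\cite{Hru}, in the way Bays and Breuillard~\cite{BB} do for incidence problems. We work in a nonprincipal ultrapower, over $\mathbb N$, of a sufficiently large universe of sets equipped with a well-ordering. It is $\aleph_1$-saturated, and the propositions above hold for its elements, the \emph{internal} objects. The well-ordering makes the partitions and cuttings that we choose definable from the data. From now on $o(1)$ denotes an infinitesimal.

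Fix finitely many constants, among them an infinite real $K$. For an object $p$ and a finite tuple $B$, put
\[
\delta(p\mid B):=\inf\{\mathrm{st}(\log_K|Z|)\colon \mbox{$Z$ is a hyperfinite set definable from $B$, and $p\in Z$}\}\,,
\]
where $\mathrm{st}$ is the standard part. All dimensions below are finite. A \emph{copy of $p$ over $B$} is an object satisfying the same formulas with parameters $B$. Passing to a copy preserves dimensions over~$B$.

\begin{prop}\label{prop:dim}
The dimension has the following properties.
\begin{enumerate}
\Item{a} $\delta(p,q\mid B)=\delta(q\mid B)+\delta(p\mid B,q)$ and $\delta(p\mid B,q)\leq\delta(p\mid B)$.
\Item{b} For every $q$, there is a copy $p'$ of $p$ over $B$ with $\delta(p'\mid B,q)=\delta(p\mid B)$.
\Item{c} There is an internal set $S$ of $K^{\delta(p\mid B)+o(1)}$ copies of $p$ over $B$. If $f$ and $g$ are maps definable from $B$, then $f$ takes at most $K^{\delta(f(p)\mid B,g(p))+o(1)}$ values on each fibre of $g$ in $S$.
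\Item{d} If $f\geq0$ is definable from $B$, its domain contains $p$, and its values sum to at most $K^{b+o(1)}$, then $f(p)\leq K^{b-\delta(p\mid B)+o(1)}$.
\end{enumerate}
\end{prop}

For (a) and (b) see \cite[Section~2]{BB}. Claim (c) follows from the definition and saturation, and (d) is Markov's inequality.

By (a), dimension obeys the Shannon inequalities for entropy, and we use them freely. We write $I(p;q\mid B)=\delta(p\mid B)-\delta(p\mid B,q)$, and call $p$ and $q$ \emph{independent over $B$} if this is zero. We say that $B$ \emph{determines} $p$ if $\delta(p\mid B)=0$. This holds, for example, when $B$ leaves only boundedly many possibilities for $p$. Objects that determine each other are \emph{equivalent}. Finally, $\rd{y}{\xi}$ is the real $y$ rounded down to a multiple of $\xi$.

\section{Main lemma}\label{sec:main}

Throughout this section, the constants include an internal chain system with an infinite number $m=K^3$ of lines and at most $m$ chains. It has $O(K^4)$ vertices, and we assume that it has a vertex $\omega$ with $\delta(\omega)=4$. Let $L$ and $L'$ be the incoming and the outgoing line of $\omega$, and let $\theta$ be its time.

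For rational $a\in(0,1)$, apply Proposition~\ref{prop:part} with $n=m$ and $r=K^a$. The parts have size $O(K^{3-2a})$. Only $O(K^{3+a})$ vertices are cut, so $\omega$ is not among them. Let $Q_a$ be its part and $\run_a$ its run. Call a tuple $B$ \emph{$a$-admissible} if it contains $Q_a$ and is independent of $\omega$ over $Q_a$. Functions of $\omega$ then have the same dimension over $B$ as over $Q_a$.

\begin{lem}[Main lemma]\label{lem:main}
For every rational $0<s\leq1/10$, there are a $5s$-admissible tuple $E$ and a real $\lambda>0$ definable from $E$ such that, for all rational $0<h\leq s/8$,
\[
\delta(\rd{\theta}{\lambda K^{-h}}\mid E)=\delta(\rd{\theta}{\lambda K^{-h}}\mid E,L)=h\,.
\]
\end{lem}

We first show that the ranks of $L$ within its part, taken at several different times, are pairwise independent. The heights of $L$ at these times satisfy linear relations. A sum-product argument shows that the two facts are compatible only if the times fill an interval. All exponents denoted by $a$, $h$ and $s$ are rational.

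\subsection*{The extremal inequality}

\begin{lem}\label{lem:ext}
Let $0<a<a+h<1$. Then $\delta(L)=\delta(L')=3$, $\delta(Q_a)=2a$ and $\delta(\run_a)=3+a$. Moreover, $Q_{a+h}$ determines $Q_a$, and $\run_{a+h}$ determines $\run_a$. If $B$ is $a$-admissible and $\delta(\Pi\mid B)\leq a$, then
\begin{equation}\label{eq:ext}
I(\Pi;L\mid B)+I(\Pi;L'\mid B)+2I(\Pi;\run_a\mid B)\leq3\,\delta(\Pi\mid B)\,.
\end{equation}
\end{lem}

\begin{proof}
Consider any definable partition that cuts $O(K^{3+a})$ vertices. Let $Q$ and $\run$ be the part and the run of $\omega$, and let $A$ be a tuple containing $Q$. Take a set of copies of $\omega$ over $A$ as in Proposition~\ref{prop:dim}(c). If these vertices lie on $F$ runs, then their dual segments have $O(F^2+|Q|^2)$ crossings by Proposition~\ref{prop:runs}(b). So Proposition~\ref{prop:cross} gives
\begin{equation}\label{eq:raw}
3\,\delta(\omega\mid A)\leq\delta(L\mid A)+\delta(L'\mid A)+2\max\{\delta(\run\mid A),\ \mathrm{st}(\log_K|Q|)\}\,,
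\end{equation}
provided that $\delta(\omega\mid A)$ exceeds $\delta(L\mid A)$ and $\delta(L'\mid A)$.

Take $A=Q$ and put $p=\delta(Q)$. Each of $\omega,L,L',\run$ determines $Q$. Also $\delta(\run)\leq3+a$, and $|Q|\leq K^{3-p+o(1)}$ by Proposition~\ref{prop:dim}(d). Thus \eqref{eq:raw} yields
\[
6+p\leq\delta(L)+\delta(L')+2a\,.
\]
Hence $p\leq2a$, and letting $a\to0$ gives $\delta(L)=\delta(L')=3$. For $Q=Q_a$, the bound on the size of the parts gives $p\geq2a$. So equality holds throughout, which forces $\delta(\run_a)=3+a$. The common refinement of the partitions for $a$ and $a+h$ cuts $O(K^{3+a+h})$ vertices. Therefore $\delta(Q_a,Q_{a+h})\leq2(a+h)$ and $\delta(\run_a,\run_{a+h})\leq3+a+h$, which proves the second claim.

Over $B$, the objects $\omega,L,L',\run_a$ have dimensions $4-2a$, $3-2a$, $3-2a$ and $3-a$. Conditioning on $\Pi$ lowers each of them by at most $\delta(\Pi\mid B)\leq a$. So for $A=(B,\Pi)$ the proviso holds, the maximum in \eqref{eq:raw} equals its first term, and \eqref{eq:ext} follows.
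\end{proof}

If $B$ is $a$-admissible, then $(B,Q_{a+h})$ is $(a+h)$-admissible. Taking $\Pi=Q_{a+h}$ in \eqref{eq:ext} gives
\begin{equation}\label{eq:half}
I(Q_{a+h};\run_a\mid B)\leq h\qquad\mbox{for $2h\leq a$.}
\end{equation}

\begin{lem}\label{lem:closure}
Let $B$ be $a$-admissible and $a+h<1$. In a partition of $Q_a$ definable from $B$, let $\Pi$ be the class of $L$. Let $J$ be the maximal interval of consecutive lines of $\run_a$ that contains $L$ and lies in $\Pi$. If $\delta(J\mid B,\run_a)\leq h$ and $\delta(\Pi\mid B)\leq a+h$, then $(B,Q_{a+h})$ determines $\Pi$.
\end{lem}

\begin{proof}
Over $(B,\run_a)$, both $J$ and $\run_{a+h}$ have dimension at most $h$, and they intersect. If each of two families consists of disjoint intervals, then the number of intersecting pairs is at most the sum of their sizes. So the pair $(J,\run_{a+h})$ has dimension at most $h=\delta(\run_{a+h}\mid B,\run_a)$. Hence $(B,\run_{a+h})$ determines $J$, and thus $\Pi$.

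Since $\delta(\omega\mid B,\run_a)=1-a>h$, the line $L$ is not the last line of $J$, so $L'\in\Pi$. Each of $L,L',\run_{a+h}$ therefore determines $\Pi$ over $B'=(B,Q_{a+h})$. Now \eqref{eq:ext} at level $a+h$ reads $4\,\delta(\Pi\mid B')\leq3\,\delta(\Pi\mid B')$.
\end{proof}

\subsection*{Independent ranks}

From now on, let $a=5s$, $H=s/2$, $Q=Q_a$, $\run=\run_a$ and $B_0=(Q_{3s},Q)$. The tuple $B_0$ is $a$-admissible, and it is a function of $L$ as well as of $L'$.

By Proposition~\ref{prop:dim}(d), the runs of $Q_{3s}$ have at most $K^{4-6s+o(1)}$ vertices. Distribute them evenly among $\lceil K^s\rceil$ consecutive bounded time intervals, whose endpoints are not crossing times of lines. Let $T$ be the interval containing $\theta$, and $t$ its left endpoint. Then $\delta(t\mid Q_{3s})=s$.

\begin{lem}\label{lem:time}
The run $\run$ determines $t$, and $H\leq\delta(t\mid L)=\delta(t\mid B_0)\leq s$.
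\end{lem}

\begin{proof}
In this proof all dimensions are over $Q_{3s}$. Put $q=|Q_{3s}|=K^{3-6s+o(1)}$. Give weight $1$ to the lines of $Q_{3s}$, and weight $qK^{-s}$ to the vertical lines through the endpoints of the intervals. Apply Proposition~\ref{prop:cutting}(a) with $r=4K^s$, clip to a large box, and retriangulate. We get $O(K^{2s})$ closed triangles, each met by $O(qK^{-s})$ lines of $Q_{3s}$ and crossed by none of the vertical lines.

By Proposition~\ref{prop:runs}(a), the sides of the triangles meet $O(K^{3-4s})$ runs, while $\delta(\run_{3s})=3-3s$. So $\run_{3s}$ lies inside one triangle $P$. Thus $\run$ determines $\run_{3s}$, which determines $P$, which determines $t$. At level $3s$, \eqref{eq:ext} gives
\begin{equation}\label{eq:P}
I(P;L)+I(P;L')\leq\delta(P)\leq2s\,,\qquad I(t;L)+I(t;L')\leq s\,.
\end{equation}

Let $\Lambda$ record, for every corner of every triangle, whether $L$ passes above, through or below it. By duality, there are $O(K^{4s})$ possible records. By Proposition~\ref{prop:runs}(c), the record changes $O(K^{2s})$ times along a run. So Lemma~\ref{lem:closure} shows that $Q=Q_{5s}$ determines $\Lambda$.

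Let $L^*$ be a copy of $L$ over $\Lambda$ that is independent of $P$ over $\Lambda$. It has the same record as $L$, so it meets $P$. Hence
\[
\delta(L)-s\geq\delta(L^*\mid P)=\delta(\Lambda\mid P)+\delta(L\mid\Lambda)=\delta(L)-I(P;\Lambda)\,.
\]
Therefore $I(P;Q)\geq s$, and \eqref{eq:P} forces $I(P;L)=I(P;L')=I(P;Q)$. So $P$, and with it $t$, is independent of $L$ over $Q$, and also of $L'$ over $Q$. The second inequality in \eqref{eq:P} now gives $\delta(t\mid Q)\geq s/2$.
\end{proof}

Let $t'$ be a copy of $t$ over $L$, and $0<h\leq H$. Sort the values of the lines of $Q$ at time $t'$, and divide the real axis into \emph{cells} after every $k$th value, where $k$ is the largest power of two not exceeding $K^{3-2a-h}$. Let $R^h(t')$ be the cell containing $L(t')$. These cells are nested as $h$ grows. By Lemma~\ref{lem:time}, $\delta(L\mid B_0,t')=3-2a$, so $\delta(R^h(t')\mid B_0,t')=h$. In particular, the cell is bounded.

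\begin{lem}\label{lem:rank}
Let $t'$ and $t''$ be copies of $t$ over $L$ that are independent over $L$. The following hold over $B_0$.
\begin{enumerate}
\Item{a} $(Q_{a+h},t')$ determines $R^h(t')$.
\Item{b} $\run$ determines $R^H(t)$.
\Item{c} $R^H(t')$ and $R^H(t'')$ are independent over $(t',t'')$.
\end{enumerate}
\end{lem}

\begin{proof}
By passing to copies, we may assume that $t''=t$ and that $t'$ is independent of $\omega$ over $L$. Then $(B_0,t')$ is $a$-admissible by Lemma~\ref{lem:time}.

(a) By Proposition~\ref{prop:runs}(c), each cell occupies at most two intervals of consecutive lines of $\run$. So Lemma~\ref{lem:closure} applies.

(b) We use Proposition~\ref{prop:dim}(d) twice. Since $\delta(T\mid L)\geq H$, at most $|Q|K^{-H+o(1)}$ lines of $Q$ cross $L$ during $T$. There are at most $2|Q|^2$ pairs of a run of $Q$ and a line of $Q$ meeting it, and $\delta(\run\mid B_0)=3-a$. So at most $|Q|K^{-a+o(1)}$ lines of $Q$ meet $\run$. The rank of $L$ at time $t$ thus differs by at most $|Q|K^{-H+o(1)}$ from the number of lines of $Q$ below the first vertex of $\run$. As $\run$ determines $t$, it also determines the cell.

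(c) By (b), it suffices to show that $\delta(R^H(t')\mid\run,t')=H$. Suppose that this dimension is below some $h<H$. As in (a), Lemma~\ref{lem:closure} shows that $(Q_{a+h},t')$ determines $R^H(t')$. Since $t$ is a copy of $t'$ over $L$, the pair $(Q_{a+h},t)$ determines $R^H(t)$. By (b) and \eqref{eq:half},
\[
H=I(R^H(t);Q_{a+h}\mid t)\leq I(\run;Q_{a+h})\leq h\,,
\]
a contradiction.
\end{proof}

\subsection*{From ranks to lengths}

Choose copies $t_1,t_2,t_3$ of $t$ over $L$, each independent over $L$ of $\omega$ and the previous ones, and put $t_4=t$. By Lemma~\ref{lem:time}, the four times are distinct, and they and $L$ are mutually independent over $B_0$. Dimensions will now be taken over the $a$-admissible \emph{base} $(B_0,t_1,t_2,t_3)$.

Since $L$ is a straight line, suitable nonzero multiples $y_k$ of the values $L(t_k)$ have the form
\[
y_1=u\,,\quad y_2=v\,,\quad y_3=u+v\,,\quad y_4=u+cv\,,\qquad c=\frac{(t-t_1)(t_2-t_3)}{(t_2-t)(t_3-t_1)}\,.
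\]
The first three multipliers are definable from the base, and the fourth from the base and $c$. Note that $c$ is equivalent to $t$ and independent of $L$.

Let $R_k^h\ni y_k$ be the correspondingly rescaled cell $R^h(t_k)$, and let $\ell_k(h)$ be its length. By Lemma~\ref{lem:rank}, the cells $R_1^H,\ldots,R_4^H$ are pairwise independent over $c$. Since $\delta(Q_{a+h})=2h$, it follows that
\begin{equation}\label{eq:two}
\mbox{over $c$, any two of $R_1^h,\ldots,R_4^h$ are together equivalent to $Q_{a+h}$.}
\end{equation}

Say that two positive functions $f$ and $g$ \emph{interlace} if $f(h')<g(h)$ and $g(h')<f(h)$ whenever $0<h<h'\leq H$. This relation is transitive.

\begin{lem}\label{lem:inter}
The functions $\ell_1,\ell_2,\ell_3,\ell_4$ and $|c|\ell_2$ interlace.
\end{lem}

\begin{proof}
Let $\{i,j,k\}=\{1,2,3\}$ and $h<h'$. We claim that
\[
\ell_k(h')<\max\{\ell_i(h),\ell_j(H)\}\,.
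\]
Indeed, $R_i^h$ and $R_j^H$ confine $y_k$ to an interval of length at most twice this maximum. At most four disjoint cells that are at least as long as the maximum meet this interval. So if the claim failed, then $R_i^h$ and $R_j^H$ would determine $R_k^{h'}$, giving $h'=\delta(R_k^{h'}\mid R_j^H)\leq h$.

Suppose now that $\ell_i(h)\leq\ell_k(h')$. Two applications of the claim give
\[
\ell_k(h')<\ell_j(H)<\max\{\ell_i(h),\ell_k(H)\}\leq\ell_k(h')\,,
\]
which is impossible. So $\ell_1,\ell_2,\ell_3$ interlace. The same argument, over $c$, applies to the triple $u$, $cv$, $u+cv$.
\end{proof}

These lengths depend on $L$, and we need scales that do not. Take a copy of $R_2^H$ over $R_1^H$ that is independent of $\omega$ over $R_1^H$. Since $R_1^H$ and $R_2^H$ are independent, the copy is independent of $\omega$. Add it to the base, which stays $a$-admissible. Let $\rho(h)$ be the corresponding copy of $\ell_2(h)$. The function $\rho$ interlaces with $\ell_1$, and hence with all five functions. In particular,
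\begin{equation}\label{eq:c}
|c|\,\rho(h')<\rho(h)\qquad\mbox{for $h<h'$.}
\end{equation}
Let $h<H$, and let $\xi$ be definable from the base with $\rho(h')\leq\xi\leq\rho(h'')$ for all $h''<h<h'$. Then $R_k^{h'}$ determines $\rd{y_k}{\xi}$, which determines $R_k^{h''}$. Letting $h'$ and $h''$ tend to $h$, we find that
\begin{equation}\label{eq:round}
\mbox{$\rd{y_k}{\xi}$ is equivalent to $R_k^h$\quad (over $c$, if $k=4$).}
\end{equation}

\begin{lem}\label{lem:ratio}
If $0<h_0<h_1<H$ and $\xi=\rho(h_1)/\rho(h_0)$, then $\delta(\rd{c}{\xi})=h_1-h_0$.
\end{lem}

\begin{proof}
Write $\bar c=\rd{c}{\xi}$.

For the lower bound, add $Q_{a+h_0}$ and $\bar v=\rd{v}{\rho(h_0)}$ to the base. The resulting tuple $B$ is $(a+h_0)$-admissible, because $Q_{a+h_0}$ determines $\bar v$. Put
\[
z=\rd{u+\bar c\,(v-\bar v)}{\rho(h_1)}\,,\qquad\Pi=(\bar c,z)\,,\qquad\zeta=\delta(z\mid B,\bar c)\,.
\]
The number $z$ is within $2\rho(h_1)$ of $y_4-c\bar v$. So it is equivalent to $R_4^{h_1}$ over $(B,c)$. By Lemma~\ref{lem:rank}(b), $\run_{a+h_0}$ therefore determines $\Pi$ over $B$. Since $c$ is independent of $L$, Lemma~\ref{lem:rank}(b) and \eqref{eq:half} also give
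\[
\zeta=\delta(z\mid B,c)=\delta(R_4^{h_1}\mid B,c)\geq h_1-I(\run;Q_{a+h_0})\geq h_1-h_0\,.
\]
Each of $L$ and $L'$ determines $Q_{a+h'}$ for $h_1<h'<H$, and hence $u$ and $v$ up to $\rho(h')$. By \eqref{eq:c}, each of them determines $z$ over $(B,\bar c)$. Thus $I(\Pi;L\mid B)\geq\zeta$ and $I(\Pi;L'\mid B)\geq\zeta$. As $\delta(\Pi\mid B)\leq s+H\leq a$, inequality \eqref{eq:ext} gives $2\zeta\leq\delta(\Pi\mid B)\leq\delta(\bar c)+\zeta$. So $\delta(\bar c)\geq h_1-h_0$.

For the upper bound, choose $0<h''<h_0$ and $h_1<h'<H$, and put $D=h'-h''$, $A=Q_{a+h''}$ and $p=Q_{a+h'}$. Let $\tilde L$ be a copy of $L$ over $(A,c,R_4^{h'})$ that is independent of $L$ over this tuple. Mark the objects derived from $\tilde L$ by a tilde. By \eqref{eq:two}, we have $\delta(p\mid A,c)=2D$ and $\delta(R_4^{h'}\mid A,c)\leq D$. Hence $\delta(\tilde p\mid L,c)\geq D$ and $\delta(p,\tilde p\mid A,c)\geq3D$.

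Let $\Delta u=\rd{u}{\rho(h')}-\rd{\tilde u}{\rho(h')}$, and define $\Delta v$ in the same way. Both are determined by $(p,\tilde p)$, and $\Delta u+c\,\Delta v=O(\rho(h_1))$ by \eqref{eq:c}. If $|\Delta v|\leq\rho(h_0)$, then $L$ would determine $\tilde R_2^{h_0}$, and \eqref{eq:two} would give $\delta(\tilde p\mid L,c)\leq h'-h_0<D$. So $|\Delta v|>\rho(h_0)$, and $c=-\Delta u/\Delta v+O(\xi)$. Thus $(p,\tilde p)$ determines $\bar c$, and
\[
4D\geq\delta(p,\tilde p\mid A)\geq\delta(\bar c\mid A)+\delta(p,\tilde p\mid A,c)\geq\delta(\bar c)+3D\,.
\]
It remains to let $D$ tend to $h_1-h_0$.
\end{proof}

Assign to an interval $J=[h_0,h_1]\subset(0,H)$ the number $e(J)=\log(\rho(h_0)/\rho(h_1))$. This is additive under subdivision. By Lemma~\ref{lem:ratio}, a strictly shorter interval gets a strictly smaller number, wherever the two intervals lie. Splitting $J$ and $J'$ into $k$ and $k'$ equal pieces, we see that $|J|/|J'|<k/k'$ implies $e(J)/e(J')<k/k'$. Hence $e(J)/e(J')=|J|/|J'|+o(1)$. So there is a real $\Theta>1$, definable from the base, such that
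\begin{equation}\label{eq:lin}
\rho(h_0)/\rho(h_1)=\Theta^{h_1-h_0+o(1)}\qquad\mbox{for all $0<h_0<h_1<H$.}
\end{equation}
Write $\rr{y}{h}$ for $\rd{y}{\Theta^{-h}}$. By \eqref{eq:c}, \eqref{eq:lin} and Lemma~\ref{lem:ratio}, we have $|c|\leq\Theta^{o(1)}$, and $\delta(\rr{c}{h})=h$ for all $0<h<H$.

\subsection*{The sum-product step}

It remains to identify $\Theta$. The next lemma is a form of Bourgain's discretized sum-product phenomenon~\cite{Bou}. In our situation $\Theta$ might exceed every power of $K$, so we give a proof. Its second half adapts the argument of Guth, Katz and Zahl~\cite{GKZ}.

\begin{lem}\label{lem:sp}
Work over any base from which $\Theta>1$ is definable. Let $u,v\in[0,1)$, and let $c$ be independent of $(u,v)$ with $|c|\leq\Theta^{o(1)}$. Suppose that, for some $h_1>0$ and all $0<h\leq h_1$,
\begin{gather*}
\delta(\rr uh)=\delta(\rr vh)=\delta(\rr ch)=h\,,\qquad\delta(\rr uh,\rr vh)=2h\,,\\
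\delta(\rr{u+v}h)\leq h\,,\qquad\delta(\rr{u+cv}h\mid c)\leq h\,.
\end{gather*}
Then $\Theta=K^{1+o(1)}$.
\end{lem}

\begin{proof}
Replacing $K$ and $\Theta$ by their $h_1$th powers, we may assume that $h_1=1$. The symbols $\lessapprox$, $\gtrapprox$ and $\approx$ hide factors $K^{o(1)}$. Since $u\in[0,1)$, we have $\Theta\gtrapprox K$. Fix a rational $0<\kappa<1/10$. We will show that $\Theta^{1-4\kappa}\lessapprox K$.

Replace $u,v,c$ by $\rr u1,\rr v1,\rr c1$. The hypotheses remain true, the last one for $h<1$; here we use that $c$ is independent of $(u,v)$. Proposition~\ref{prop:dim}(c) gives a set $S$ of $\approx K^3$ copies of $(u,v,c)$. Its coordinate projections $U,V,C$ have size $\approx K$, and they are \emph{spread}: each has $\lessapprox K^{1-h}$ points in any interval of length $\Theta^{-h}$, for $0<h\leq1$. On $S$, the sum $u+v$ takes $\lessapprox K$ values. For each standard $i\geq2$ and each $c\in C$, the numbers $u+cv$ with $(u,v,c)\in S$ meet at most $K$ grid intervals of length $\Theta^{-1+1/i}$. By overspill, the same is true for some length $\xi=\Theta^{-1+o(1)}$. Let $\|Z\|$ be the number of grid intervals of length $\xi$ that meet a set $Z$.

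\emph{An almost invariant set.}
Discard the pairs $(u,v)$ that have less than half the average number of extensions to $S$, and then the points $u$ that have less than half the average number of partners $v$. There remain $\approx K^2$ pairs, each with $\approx K$ extensions, and every remaining $u$ has $\approx K$ partners. By Proposition~\ref{prop:add}, there is a set $U'$ of $\approx K$ remaining points such that $A=U'-U'$, and every sum of boundedly many copies of $A$, has size $\approx K$.

There are $\approx K$ points $v$ with $\approx K$ partners in $U'$. Associate with each of them the set of its sums with these partners. A maximal disjoint family of such sets has $K^{o(1)}$ members, so these points $v$ are covered by $K^{o(1)}$ translates of $A$. One translate contains a set $V'$ of $\approx K$ of them. Then $\approx K^3$ triples of $S$ have $(u,v)\in U'\times V'$.

So for each of $\approx K$ values of $c$, there is a set $F_c\subseteq U'\times V'$ of $\gtrapprox K$ pairs on which $u+cv$ varies by at most $\xi$. If we take pairs $(a_1,a_2)\in A^2$ whose values $a_1+ca_2$ are $3\xi$-separated, then the sets $(a_1,a_2)+F_c$ are disjoint. They lie in $(A+U')\times(A+V')$, which has size $\approx K^2$. Hence
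\begin{equation}\label{eq:inv}
\|A+cA\|\lessapprox K\approx\|A\|\,.
\end{equation}
Since $U$ is spread, $F_c$ has $\approx K$ distinct second coordinates. Subtracting one pair of $F_c$ from the others gives $\approx K$ numbers $d\in A-A$ such that $cd$ is within $\xi$ of $A$. Since $V$ is spread, we may require $\Theta^{-\kappa}\leq|d|\leq1$. By averaging, a single $d$ serves a set $C'$ of $\approx K$ values of $c$, all satisfying \eqref{eq:inv}.

\emph{Ratios are dense.}
Call a quadruple of elements of $C'$ \emph{proper} if $|c_3-c_4|\geq\Theta^{-\kappa}$. Its \emph{ratio} is $(c_1-c_2)/(c_3-c_4)$. Put $\beta=\Theta^{-1+4\kappa}$. We claim that if $r\in[-1,2]$ is such a ratio, and $w$ is $r/2$ or $(r+1)/2$, then $\gtrapprox K^3$ proper quadruples have a ratio within $\beta$ of $w$.

Write $w=p/q$ with $q=2(c_3-c_4)$. Both $p$ and $q$ are sums of at most four elements of $\pm C'$. By \eqref{eq:inv} and Proposition~\ref{prop:add}(b), applied after rounding to the grid, $\|A+pA+qA\|\lessapprox K$. Let $|dq|=\Theta^{-\nu+o(1)}$, where $0\leq\nu\leq2\kappa$. The set $Z=dq\,(wC'+C')$ lies within $\Theta^{-1+o(1)}$ of $pA+qA$, and its diameter is at most $\Theta^{-\nu+o(1)}$.

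For $0<h'<\nu$, the set $A$ contains $\gtrapprox K^{h'}$ points that are $\Theta^{-h'}$-separated, and the translates of $Z$ by these points are far apart. Hence, for every $h<1$, the set $Z$ is covered by $\lessapprox K^{1-\nu}$ intervals of length $\Theta^{-h}$. Now fix $h$ with $1-\nu-\kappa<h<1-\nu$. Dividing by $dq$, we see that $wC'+C'$ is covered by $\lessapprox K^{1-\nu}$ intervals of length $\Theta^{-h}$. By the Cauchy--Schwarz inequality, $\gtrapprox K^{3+\nu}$ quadruples satisfy
\[
|(c_1'-c_2')-w(c_3'-c_4')|\leq\Theta^{-h}\,.
\]
Since $C'$ is spread, $\lessapprox K^{4-\kappa-h}$ of them are not proper, and $4-\kappa-h<3+\nu$. The proper ones have a ratio within $\Theta^{\kappa-h}\leq\beta$ of $w$. This proves the claim.

The number $0$ is a ratio. If $y\in[0,1)$ is within $2\beta$ of a ratio, then by the claim $y/2$ and $(y+1)/2$ are each within $2\beta$ of the ratios of $\gtrapprox K^3$ proper quadruples. By internal induction, every dyadic rational in $[0,1)$ is within $2\beta$ of a ratio, and hence of the ratios of $\gtrapprox K^3$ quadruples. Taking $5\beta$-separated dyadic rationals, we get $K^3/\beta\lessapprox|C'|^4\approx K^4$, as required.
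\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Put $h_0=H/2$. Temporarily add $\rd{u}{\rho(h_0)}$ and $\rd{v}{\rho(h_0)}$ to the base; together they are equivalent to $Q_{a+h_0}$. Let $\hat u$ and $\hat v$ be the fractional parts of $u/\rho(h_0)$ and $v/\rho(h_0)$. By \eqref{eq:round} and \eqref{eq:lin}, for $h\leq H/4$ the roundings $\rr{\hat u}h$, $\rr{\hat v}h$, $\rr{\hat u+\hat v}h$ and (over $c$) $\rr{\hat u+c\hat v}h$ are equivalent to the four cells $R_k^{h_0+h}$. By \eqref{eq:two}, each of these cells now has dimension at most $h$, and any two together have dimension $2h$. So Lemma~\ref{lem:sp} gives $\Theta=K^{1+o(1)}$.

Return to the $a$-admissible base. We now know that $|c|\leq K^{o(1)}$ and $\delta(\rd{c}{K^{-h}})=h$ for $0<h<H$. Solving for $t$ gives $t=t_2+\gamma/(c-c_0)$, where $\gamma\neq0$ and $c_0$ are definable from the base. We have $|c-c_0|\geq1/K$, as otherwise these dimensions would be zero. So there are only $O(\log K)$ possibilities for the signed power of two $D$ with $1\leq(c-c_0)/D<2$. Let $E$ be the base together with $D$, and put $\lambda=|\gamma|/D^2$. The tuple $E$ is $a$-admissible.

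On the range specified by $D$, the map $c\mapsto t$ multiplies distances by a factor between $\lambda/4$ and $\lambda$. So, for $h\leq s/8$ and $\xi=\lambda K^{-h}$, we have $\delta(\rd t\xi\mid E)=h$. The same holds over $(E,L)$, because $t$ is independent of $L$ over $E$. Finally, $|T|<\xi$: otherwise $\rd t\xi$ would determine $T$, whereas $\delta(T\mid E)\geq H>h$. Thus $\rd\theta\xi$ is equivalent to $\rd t\xi$ over $E$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

Let $N$ be the number of swaps of $G$ under generic weights. We derive both bounds from Theorems~\ref{thm:persist} and~\ref{thm:rigid}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Delete the loops, and glue the components together at one vertex. This does not affect the swaps. Replace every vertex of degree $d$ by a path with $d$ vertices, and attach one old edge to each of them. Give the new edges generic lines that pass below all crossings of old lines. By \eqref{eq:swap}, all swaps survive. The new graph is connected, has maximum degree at most three, and has at most $3m$ edges. A persistent edge takes part in no swap within its window. So Theorem~\ref{thm:persist} with $w=1/300$ supplies the hypothesis of Theorem~\ref{thm:rigid}, and $N=O(m^{4/3-\epsilon_0})$ for an absolute constant $0<\epsilon_0<1/3$.
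\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\gamma=\epsilon_0/4$. We show that $N=O(mn^{1/3-\gamma/4})$. For $m\leq n^{1+\gamma}$ this follows from (a), so let $m>n^{1+\gamma}$.

Apply Proposition~\ref{prop:cutting}(b) with $r=\lceil m/n^{1+\gamma}\rceil$, and translate the decomposition by a tiny generic vector. Each trapezoid is met by $O(n^{1+\gamma}\log n)$ lines, and each chain falls into $O(r\log n)$ \emph{arcs} lying in single trapezoids. By \eqref{eq:swap}, the swaps in a trapezoid remain swaps after we contract the lines passing below it and delete those passing above it. By (a), a trapezoid therefore contains at most $N_0=O(n^{4/3-2\gamma})$ swaps.

Next apply Proposition~\ref{prop:part} with parameter $n^{\gamma/2}$. A \emph{piece} is a nonempty set formed by the vertices common to one run and one arc. There are $R=O(mn^{\gamma/2})$ pieces. Discard the cut vertices, and all pieces with fewer than $N/(4R)$ vertices. Unless $N=O(mn^{\gamma/2})$, in which case we are done, at least $N/2$ vertices remain. Draw their dual segments, with different parts moved far apart. By Proposition~\ref{prop:cross}, there are $\Omega(N^3/m^2)$ crossings, each between two pieces of the same part. They are of two kinds.

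Suppose first that the two pieces lie in the same trapezoid. A trapezoid holds at most $4RN_0/N$ remaining pieces, so there are at most $4R^2N_0/N$ such pairs of pieces. By Proposition~\ref{prop:runs}(b), they account for
\[
O\Bigl(R^2N_0/N+\sum_Q|Q|^2\Bigr)=O\bigl(m^2n^{4/3-\gamma}/N+mn^{1-\gamma}\bigr)
\]
crossings.

Suppose now that they lie in different trapezoids. The two chains meet within the contact interval, so an arc of one of them ends within this interval. By Proposition~\ref{prop:tangent}, each pair of chains has $O(r\log n)$ such tangents. This gives $O(n^2r\log n)=O(mn^{1-\gamma}\log n)$ crossings.

Altogether, $N^4=O(m^4n^{4/3-\gamma})$ or $N^3=O(m^3n^{1-\gamma}\log n)$, and the bound follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:persist}}\label{sec:p2}

We may assume that $w\leq1$. We first find, in each window, a large forest that stays in the optimal tree. Then we use short cycles to find edges that stay out of it. The first step is Bor\r{u}vka's algorithm, run for all times at once. As in parallel versions of that algorithm~\cite{CHL}, we keep short lists of light edges to distinct neighbors.

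Let $n$ be the number of vertices of the graph, and put $n_i=(3/4)^in$.

\begin{lem}\label{lem:boruvka}
There is an absolute constant $C\geq2$ with the following property. If $n_i\geq2$, then the time axis can be split into at most $C^{i+1}$ windows so that, for each window, some forest on all $n$ vertices with at most $n_i$ components lies in the optimal tree throughout the window.
\end{lem}

\begin{proof}
At stage $i$, each window carries a forest $F$ that stays in the optimal tree, and a partition of the vertices into at most $n_i$ \emph{groups}, each lying within a component of $F$. The \emph{list} of a group $Z$ at a given time contains, for every other adjacent group, the lightest edge from $Z$ to that group. It is sorted by weight. A \emph{$j$-visit} is a maximal time interval, inside one window, during which a given edge is among the first $j$ entries of the list of a given group. Let $V_i(j)$ be the total number of $j$-visits at stage $i$.

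We maintain a number $b_i$ such that there are at most $b_i$ windows, and
\begin{equation}\label{eq:visits}
\mbox{for every $j\geq1$, some $j'\in[j,2j)$ satisfies $V_i(j')\leq b_i\,j\,n_i$.}
\end{equation}
At stage $0$ there is one window, $F$ has no edges, and the groups are singletons. Since the degrees are bounded, we can take $b_0=O(1)$. It remains to achieve $b_{i+1}=O(b_i)$.

By \eqref{eq:visits} with $j=1$, the first entries of the lists change at most $b_in_i$ times in total. Using at most $2b_i$ new dividing points, we can ensure that each window contains at most $n_i/2$ such changes. If a new window has at most $n_{i+1}$ groups, keep them. Otherwise there are at least two groups, so all lists are nonempty. All but at most $n_i/2$ groups have a constant first entry. This entry is the lightest edge of a cut, so we may add it to $F$. Each of these groups then shares its component with another group. In every component containing at least two groups, merge the groups in twos and threes. At most $\frac34n_i=n_{i+1}$ groups remain.

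To verify \eqref{eq:visits}, fix $j$ and choose $k\in[6j,12j)$ with $V_i(k)\leq6b_ijn_i$. Suppose that an edge is among the first $2j$ entries for a new group $Z$, and that it leaves the old group $Z_0\subseteq Z$. Then it appears in the list of $Z_0$. Each entry preceding it there leads to one of at most two other old groups in $Z$, or into one of at most $2j-1$ other new groups. So its position is at most $6j\leq k$.

Call the first $k$ entries of the lists of the old groups in $Z$ the \emph{candidates} of $Z$. For each new group, divide its window into \emph{epochs} by starting a new epoch after every $j$th start of a $k$-visit of its old groups. There are $O(b_in_i+V_i(k)/j)=O(b_in_i)$ epochs in total. Only $O(j)$ edges are candidates during an epoch, and the first $2j$ entries for $Z$ agree with those of the list formed from these edges alone.

This restricted list changes in two ways. The lightest edge to some group may be replaced. This happens $O(j)$ times, since a line appears at most once on a lower envelope, and each replacement starts at most one $j'$-visit for each $j'$. Or two consecutive entries may trade places. This happens $O(j^2)$ times, and each exchange starts a $j'$-visit for only one $j'$. Including the visits in progress at its beginning, an epoch thus contributes $O(j^2)$ to $\sum_{j'\in[j,2j)}V_{i+1}(j')$. So some $j'\in[j,2j)$ has $V_{i+1}(j')=O(b_ijn_i)$.
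\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:persist}]
Apply Lemma~\ref{lem:boruvka} with the largest $i$ such that $C^{i+1}\leq m^{w/2}$. For large $m$ we have $2\leq n_i\leq m^{1-2\beta}$, where $\beta>0$ depends only on $w$. In each window, contract the forest $F$. The rest of the optimal tree is the optimal tree of the contracted graph.

We maintain, for each window, a set $E'$ containing all edges that are not persistent in it. Initially $E'$ consists of the edges outside $F$. By the Moore bound, there is a constant $g=g(\beta)$ such that, for large $m$, any $m^{1-\beta}/2$ edges on at most $m^{1-2\beta}$ vertices contain a cycle of length at most $g$. Loops and parallel pairs count as cycles here.

Suppose that $|E'|\geq m^{1-\beta}$. Greedily choose $k\geq|E'|/(2g)$ edge-disjoint cycles of length at most $g$ in $E'$. The heaviest edge of a cycle is not in the optimal tree, and it changes fewer than $g$ times. So we can split the window into at most $2g+1$ windows, each containing at most $k/2$ such changes. In each of them at least $k/2$ edges of $E'$ stay out of the optimal tree, and we remove them from $E'$.

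One such round multiplies the number of windows by at most $2g+1$. It multiplies $|E'|$ by at most $1-1/(4g)$ in every window where $|E'|\geq m^{1-\beta}$. After $\lfloor\frac w2\log_{2g+1}m\rfloor$ rounds there are at most $m^w$ windows, and $|E'|\leq m^{1-\eta}$ in each of them, for some $\eta>0$ depending only on $w$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{sec:p3}

Suppose that the theorem fails for some $\eta>0$. Then for every $i$ there is a system that satisfies the hypothesis, has $m\geq i$ lines, and has more than $m^{4/3-1/i}$ vertices. Take the ultraproduct of these systems, together with their windows, as the constants, and put $K=m^{1/3}$. By saturation and Dey's bound, there is a vertex $\omega$ with $\delta(\omega)=4$. So Section~\ref{sec:main} applies.

Let $W$ be the window containing the time $\theta$ of $\omega$; there are too few dividing points for $\theta$ to be one of them. The hypothesis gives $\delta(L\mid W)\leq3-3\eta$, and hence
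\begin{equation}\label{eq:info}
I(W;L)\geq3\eta\,.
\end{equation}

We apply Lemma~\ref{lem:main} twice. With $s=1/10$ we obtain $E$ and $\lambda$, and we put $h=1/80$. With a small rational $s'>0$ we obtain $E'$ and $\lambda'$, and we put $h'=s'/8$. Replacing $E$ by a copy over $\omega$, we may assume that $E$ and $E'$ are independent over $\omega$. By admissibility, each of them is then independent, over $L$, of $\omega$ and the other. So the dimensions given by Lemma~\ref{lem:main} for both applications are also valid over $(E,E',L)$.

We claim that $\lambda>\lambda'K^{-h'}$. Otherwise $\rd{\theta}{\lambda K^{-h'/2}}$ would determine $\rd{\theta}{\lambda'K^{-h'}}$ over $(E,E',L)$, although their dimensions are $h'/2$ and $h'$.

Let $Z$ be the grid interval of length $\lambda'K^{-h'-h}$ that contains $\theta$. Given $\rd{\theta}{\lambda'K^{-h'}}$, there are $O(K^h)$ possibilities for $Z$, so $\delta(Z\mid E')\leq h'+h$. By the claim, $Z$ is shorter than $\lambda K^{-h}$, so
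\[
\delta(Z\mid E',L)\geq\delta(\rd{\theta}{\lambda K^{-h}}\mid E,E',L)=h\,.
\]
Thus $I(Z;L\mid E')\leq h'$.

At most $m^{1/300}=K^{1/100}$ intervals of this grid contain a dividing point of the windows, whereas $\delta(Z\mid E')\geq1/80$. So $Z$ lies inside $W$, and therefore determines it. Since $I(E';L)=\delta(Q_{5s'})=10s'$, we obtain
\[
I(W;L)\leq I(E';L)+I(Z;L\mid E')\leq10s'+s'/8\,.
\]
For small enough $s'$, this contradicts \eqref{eq:info}. \qed

\end{document}
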